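# Worst-case PCA is the minimax autoencoder under sub-Gaussian tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representation learned on several source domains is often deployed on a new target domain. Fries, Reichstein, Blei and Peters (2026) proved that worst-case PCA (wcPCA) is the minimax rank-$k$ *projection* when the target covariance ranges over the convex hull of the source covariances. We prove that it is minimax among *all autoencoders* with a continuous $k$-dimensional code, even if the targets are known to have Gaussian-type tails. For every encoder we construct a target in the hull on which no decoder improves on the wcPCA value. This target is dominated in convex order by Gaussians with twice the source variances, and the factor 2 does not depend on the dimension, the rank or the number of domains. With factor 1 the statement is false. With any factor above 2 and positive definite source covariances, the wcPCA projections are the only minimax autoencoders. These results hold for the four variance and reconstruction objectives of wcPCA. For its two regret objectives, we show that nonlinear autoencoders can be strictly better.

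## 1 Introduction

Measurements from different sites, populations or periods rarely share one covariance matrix. Given source covariances $\Sigma_1,\dots,\Sigma_E$, worst-case PCA therefore selects the subspace that serves the least favorable domain best. Its reconstruction variant solves

$$
\min_{V\in\mathcal O_{p\times k}}\ \max_{e}\ \operatorname{Tr}\big((I-VV^\top)\Sigma_e\big).
$$

The main theorem of Fries et al. (2026, Theorem 6, with its normalized form in Theorem 7) states that such a solution is minimax over all centered distributions with covariance in $\operatorname{conv}\{\Sigma_e\}$. Its competitors in that theorem are the other orthogonal projections. The authors name worst-case autoencoders as a first direction for further work.

A minimax statement of this kind becomes stronger when it admits more competitors. It also becomes stronger when the competitors face fewer targets, since they can then exploit more structure. The second point matters for nonlinear methods. A covariance constraint allows rare, very large observations, which a practitioner may be willing to rule out. We therefore ask whether a nonlinear representation can beat wcPCA once the targets are known to be light-tailed.

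The answer depends on the tail constant. Under strictly sub-Gaussian tails, a polynomial autoencoder can beat PCA. Once the variance proxy is doubled, no continuous encoder can.

### 1.1 Related work

**Worst-case PCA.** Worst-group objectives go back to Fair PCA (Samadi et al., 2018; Tantipongpipat et al., 2019). Wang et al. (2025) study mixtures of the sources through the Fantope relaxation. Other uncertainty sets appear in Anchor PCA (Seiter et al., 2026) and in Wasserstein formulations (Xu et al., 2026; Luo et al., 2026). These works optimize over subspaces or their convex relaxation.

**Autoencoders and widths.** Linear autoencoders recover PCA (Bourlard and Kamp, 1988; Baldi and Hornik, 1989). Kvalheim and Sontag (2024) study when nonlinear ones can circumvent topological obstructions. DeVore et al. (1989) bound the uniform error of continuous encoders into $\mathbb R^k$ by the Borsuk–Ulam theorem.

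When only second moments are prescribed, their antipodal argument can be combined with duality for moment problems (Isii, 1962) to compare nonlinear and linear maps. Step 2 of our uniqueness proof is of this kind, and we claim no novelty for it. That route gives no dimension-free control of tails. For instance, the uniform distribution on the antipodal pairs $\pm\sqrt p\,e_i$ is isotropic, but its sub-Gaussian variance proxy is at least of order $p/\log p$.

**Large fibers.** The closest antecedent of our construction is the proof of Gromov's Gaussian waist theorem (Gromov, 2003; see Memarian, 2011; Klartag, 2016; Akopyan and Karasev, 2018). It cuts one Gaussian measure along a binary tree so that the centers of all cells lie in one fiber of a map to $\mathbb R^k$. Klartag (2017) confines a martingale to a complex-analytic set. One Gaussian is not enough for wcPCA (Example 1).

Our Lemma 9 uses martingales in place of the binary tree. Its one-step case is essentially the classical bound on the Alexandrov width of a ball (Tikhomirov, 1976; see also Akopyan et al., 2012), and its proof uses selections in the style of Michael (1956). We steer the martingale by the approachability strategy of Blackwell (1956) and control its tails by Lindeberg's replacement method.

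### 1.2 Contributions and outline

Section 2 defines the competitors and the light-tailed targets. Section 3 contains the main result, Theorem 3: exact minimax optimality under a dimension-free tail bound, uniqueness of the minimax autoencoders, and failure under strictly sub-Gaussian tails. It rests on Theorem 5, which places a light-tailed distribution of large variance on one fiber of any encoder. Section 4 treats the regret, and Section 5 lists what remains open. The proofs are collected in Appendix A.

### 1.3 Notation

Vectors are columns, and $|\cdot|$ is the Euclidean norm. For symmetric matrices, $\langle A,B\rangle=\operatorname{Tr}(AB)$ and $\preceq$ is the semidefinite order. Distances between matrices refer to the Frobenius norm $\|\cdot\|_F$, and $\|\cdot\|_*$ is the nuclear norm. We write $\mathcal O_{p\times k}=\{V\in\mathbb R^{p\times k}:V^\top V=I_k\}$. The unit sphere of a Euclidean space $U$ is $\mathbb S(U)$, and $\xi$ denotes a standard Gaussian vector. The covariance of $P$ is $\Sigma_P$. The sum of the $p-k$ smallest eigenvalues of $\Sigma$, which is the error of rank-$k$ PCA, is $\rho_k(\Sigma)$.

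## 2 Worst-case autoencoders and their variants

### 2.1 Setting and motivation

**Setting 1 (Source domains).** Let $1\le k<p$, and let $\Sigma_1,\dots,\Sigma_E\in\mathbb R^{p\times p}$ be positive semidefinite with positive trace. For $w$ in the probability simplex $\mathcal W\subset\mathbb R^E$, put $\Sigma(w)=\sum_e w_e\Sigma_e$. Let $\mathcal P$ be the set of centered distributions on $\mathbb R^p$ whose covariance equals $\Sigma(w)$ for some $w\in\mathcal W$.

A metric space has *dimension at most $k$* if every finite open cover has a finite open refinement in which no point lies in more than $k+1$ sets. Closed subsets inherit this property.

**Definition 1 (Autoencoders).** An *encoder* is a continuous map $f$ from $\mathbb R^p$ to a metric space $Z$ of dimension at most $k$. A *decoder* is a Borel map $g:Z\to\mathbb R^p$. The set of all *autoencoders* $h=g\circ f$ is denoted by $\mathcal H_k$.

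The class $\mathcal H_k$ contains the projections $VV^\top$ and all networks with continuous activations and a bottleneck of width $k$. It also allows codes on $k$-manifolds, and continuous codes of any length with at most $k$ nonzero entries. Some regularity of $f$ is necessary, because a Borel isomorphism $\mathbb R^p\to\mathbb R$ is lossless.

**Definition 2 (Light-tailed targets).** Let $\kappa\ge1$. A centered random vector $\mathbf x\in\mathbb R^p$ is *$\kappa$-dominated* if

$$
\mathbb E\,\varphi(T\mathbf x)\le \mathbb E\,\varphi\big(\sqrt\kappa\,\Gamma^{1/2}\xi\big) \tag{1}
$$

for all $q\ge1$, all $T\in\mathbb R^{q\times p}$, all $\Gamma$ with $\Gamma\succeq T\Sigma_eT^\top$ for every $e$, and all convex $\varphi:\mathbb R^q\to\mathbb R$. Let $\mathcal G_\kappa$ be the set of $\kappa$-dominated members of $\mathcal P$. Let $\mathcal S_\kappa$ be the set of members of $\mathcal P$ with

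$$
\mathbb E\exp(v^\top\mathbf x)\le\exp\Big(\frac\kappa2\max_e v^\top\Sigma_e v\Big)\qquad\text{for all }v\in\mathbb R^p. \tag{2}
$$

Taking $q=1$ shows that $\mathcal G_\kappa\subseteq\mathcal S_\kappa\subseteq\mathcal P$. By Jensen's inequality, the expectation of a convex function under a centered Gaussian increases with the covariance. Hence $\mathcal G_\kappa$ increases with $\kappa$, and $\mathcal G_1$ contains all $\mathcal N(0,\Sigma(w))$ and their mixtures.

The multi-domain problem cannot be reduced to one least favorable covariance.

**Example 1.** Let $p=2$, $k=1$ and $\Sigma_e=d_ed_e^\top$, where $d_e=(\cos\frac{2\pi e}3,\sin\frac{2\pi e}3)^\top$ for $e=1,2,3$. The normal of any line is within $30^\circ$ of some $\pm d_e$, and this bound is attained. The optimal worst-case reconstruction error of a projection is thus $3/4$. However, $\rho_1(\Sigma(w))\le1/2$ for all $w$. A lower bound that fixes the covariance before seeing the encoder cannot exceed $1/2$.

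### 2.2 Variants of the loss

The reconstruction error of $h$ is $\mathcal R(h;P)=\mathbb E_P|\mathbf x-h(\mathbf x)|^2\in[0,\infty]$. To treat several objectives together, fix offsets $b\in\mathbb R^E$ and put $b(w)=\sum_ew_eb_e$. For $P\in\mathcal P$, define

$$
\mathcal L(h;P)=\mathcal R(h;P)-\min\{b(w):w\in\mathcal W,\ \Sigma(w)=\Sigma_P\}. \tag{3}
$$

We say that $V^*$ *solves wcPCA* if it attains

$$
m^*=\min_{V\in\mathcal O_{p\times k}}\max_e\big\{\langle I-VV^\top,\Sigma_e\rangle-b_e\big\}. \tag{4}
$$

For $b=0$, the loss is the reconstruction error and (4) is the problem maxRCS of Fries et al. (2026). For $b_e=\operatorname{Tr}\Sigma_e$, the loss is the negative explained variance $\mathcal R(h;P)-\operatorname{Tr}\Sigma_P$ and (4) is minPCA. The losses of norm-maxRCS and norm-minPCA are these two losses divided by $\operatorname{Tr}\Sigma_P$.

Linearity in $w$ gives the identity behind the theorem of Fries et al.:

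$$
\sup_{P\in\mathcal P}\mathcal L(VV^\top;P)=\max_e\big\{\langle I-VV^\top,\Sigma_e\rangle-b_e\big\}. \tag{5}
$$

## 3 Robustness guarantees

### 3.1 Population guarantees

**Theorem 3 (Optimality of wcPCA under light tails).** Consider Setting 1 and the loss (3). The following statements hold.

i) For every encoder $f$ there is a $P\in\mathcal G_2$ such that $\mathcal L(g\circ f;P)\ge m^*$ for every decoder $g$.

ii) Let $\mathcal G_2\subseteq\mathcal Q\subseteq\mathcal P$, and let $V^*$ solve wcPCA. Then

$$
\min_{h\in\mathcal H_k}\ \sup_{P\in\mathcal Q}\mathcal L(h;P)=\sup_{P\in\mathcal Q}\mathcal L(V^*V^{*\top};P)=m^*.
$$

iii) Let all $\Sigma_e$ be positive definite, and let $\mathcal G_\kappa\subseteq\mathcal Q\subseteq\mathcal P$ for some $\kappa>2$. If $h$ attains the minimum in ii), then there is a solution $V$ of wcPCA with $h(x)=VV^\top x$ for every $x\in\mathbb R^p$.

iv) The factor 2 cannot be replaced by 1. For $E=1$, $\Sigma_1=I_{26}$ and $k=25$, there are $\kappa_0>1$ and a polynomial $h\in\mathcal H_k$ with $\sup_{P\in\mathcal S_{\kappa_0}}\mathcal L(h;P)<m^*$.

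Taking $\mathcal Q=\mathcal P$ in ii) and restricting $h$ to projections recovers the optimality statement of Fries et al. The target in i) depends only on the encoder. The lower bound therefore survives even if the decoder is refitted with full knowledge of the target. In Example 1, it equals $3/4$.

Statement ii) has no general analogue for the mixtures of the source distributions used in Group DRO. If the sources are finitely supported, a generic linear functional is injective on the union of their supports, and a suitable decoder then has zero error on every mixture.

**Theorem 4 (Normalized objectives).** Define $\mathcal G_\kappa$ from the matrices $\Sigma_e/\operatorname{Tr}\Sigma_e$. Let $\mathcal P_{\rm norm}$ be the set of centered $P$ such that $\Sigma_P/\operatorname{Tr}\Sigma_P$ lies in their convex hull. Then i)–iii) hold for norm-maxRCS and norm-minPCA, with $\mathcal P_{\rm norm}$ in place of $\mathcal P$.

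Both theorems follow from the next result, which loses no constant in either the variance or the tails.

**Theorem 5 (A light-tailed distribution on one fiber).** Consider Setting 1. For every encoder $f$ there are a centered, 1-dominated random vector $\mathbf y$ and a $w\in\mathcal W$ such that $f(\mathbf y)$ is almost surely constant and

$$
\operatorname{Cov}(\mathbf y)\preceq\Sigma(w),\qquad \mathbb E|\mathbf y|^2\ge m^*+b(w).
$$

The factor 2 in Theorem 3 enters only when we raise the covariance to exactly $\Sigma(w)$.

**Remark 6.** Suppose that $m^*=\max_w\{\rho_k(\Sigma(w))-b(w)\}$, that is, the Fantope relaxation is tight. This is the case for two sources (Tantipongpipat et al., 2019, Theorem 1.3). Apply Theorem 3 i) to the single source $\Sigma(w^*)$, where $w^*$ is a maximizer. The resulting $P$ is dominated in convex order by $\mathcal N(0,2\Sigma_P)$, so it is light-tailed relative to its own covariance.

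### 3.2 Finite-sample guarantees

Theorem 3 applies to each encoder separately, and hence also to trained ones.

**Proposition 7.** Let $\hat V$ solve maxRCS or minPCA for the empirical covariances $\hat\Sigma_e$. Let $\hat h\in\mathcal H_k$ depend on the data in any way. For every realization of the data,

$$
\sup_{P\in\mathcal P}\mathcal L(\hat V\hat V^\top;P)\le\sup_{P\in\mathcal G_2}\mathcal L(\hat h;P)+2\max_e\|\hat\Sigma_e-\Sigma_e\|_* .
$$

## 4 Extension: regret

The problem maxRegret is (4) with $b_e=\rho_k(\Sigma_e)$. By Theorem 3, its solutions are minimax in $\mathcal H_k$ for the loss (3), whose benchmark averages the PCA errors of the sources.

Fries et al. (2026) use the PCA error of the target as the benchmark instead:

$$
\mathcal L_{\rm reg}(h;P)=\mathcal R(h;P)-\rho_k(\Sigma_P).
$$

For projections, the two benchmarks lead to the same worst case. For autoencoders they do not.

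**Theorem 8 (Nonlinear decoders can lower the regret).** For $p=E=3$ and $k=2$, there are source covariances and an $h\in\mathcal H_2$, with linear encoder and Lipschitz decoder, such that

$$
\sup_{P\in\mathcal P}\mathcal L_{\rm reg}(h;P)<\min_{V\in\mathcal O_{3\times2}}\max_e\mathcal L_{\rm reg}\big(VV^\top;\mathcal N(0,\Sigma_e)\big).
$$

The same holds for the normalized regret $\mathcal L_{\rm reg}/\operatorname{Tr}\Sigma_P$ over $\mathcal P_{\rm norm}$.

Thus exactly four of the six objectives of Fries et al. are always minimax among autoencoders.

## 5 Discussion

For variance and reconstruction losses, a nonlinear encoder cannot improve on wcPCA by using the hull condition and the tail bound (1) with $\kappa=2$. Any gain must come from further information about the targets. Our hard targets put at least half of their mass on one fiber, so assumptions such as bounded densities are not covered.

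Three questions remain open. First, the best universal tail constant lies in $(1,2]$, and we do not know its value. Second, we do not know whether the conclusion of Remark 6 holds when the relaxation is not tight. Third, the minimax value of $\mathcal L_{\rm reg}$ over $\mathcal H_k$ is unknown.

## Appendix A. Proofs

### A.1 Additional results

Lemma 9 produces a martingale that ends in one fiber. We may prescribe a $(k+1)$-dimensional space for each step, but not the direction within it. Lemma 10 chooses the spaces and step lengths so that the directions do not matter.

**Lemma 9 (Martingales ending in one fiber).** Let $U_1,\dots,U_N$ be Euclidean spaces of dimension $k+1$. Let $X:\prod_t\mathbb S(U_t)\to\mathbb R^p$ be continuous, and let $f$ be an encoder. There is a finitely supported random sequence $\mathbf u_t\in\mathbb S(U_t)$ such that $\mathbb E[\mathbf u_t\mid \mathbf u_1,\dots,\mathbf u_{t-1}]=0$ for all $t$ and $f(X(\mathbf u_1,\dots,\mathbf u_N))$ is constant.

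*Proof.* Let $K\subset\mathbb R^p$ be a closed ball containing the image of $X$. The set $Y=f(K)$ is compact and has dimension at most $k$. Define by backward induction, with $z$ ranging over $Y$,

$$
\begin{aligned}
F_N&=\{(z,u_1,\dots,u_N): f(X(u_1,\dots,u_N))=z\},\\
F_{t-1}&=\big\{(z,u_1,\dots,u_{t-1}):0\in\operatorname{conv}\{u:(z,u_1,\dots,u_{t-1},u)\in F_t\}\big\}.
\end{aligned}
$$

All these sets are compact. Indeed, by Carathéodory's theorem, $k+2$ points suffice in each convex combination, so $F_{t-1}$ is a projection of a compact set.

Suppose that $F_0$ contains a point $z$. We can then successively draw $\mathbf u_t$ from a finitely supported centered law such that $(z,\mathbf u_1,\dots,\mathbf u_t)\in F_t$. This gives the claim. It remains to rule out $F_0=\emptyset$.

*Step 1: continuous selections.* Assuming $F_0=\emptyset$, we construct continuous maps $c_t:Y\to\mathbb S(U_t)$ with

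$$
(z,c_1(z),\dots,c_t(z))\notin F_t\qquad\text{for all }z\in Y. \tag{6}
$$

For $t=0$, this is the assumption. Given $c_1,\dots,c_{t-1}$, consider the compact set

$$
G=\{(z,u):(z,c_1(z),\dots,c_{t-1}(z),u)\in F_t\}
$$

and its sections $G_z=\{u:(z,u)\in G\}$. By induction, $0\notin\operatorname{conv}G_z$ for all $z$. For $\nu\in U_t$, let

$$
O(\nu)=\{z:\nu^\top u>1\text{ for all }u\in G_z\}.
$$

The complement of $O(\nu)$ is a projection of a compact set, so $O(\nu)$ is open. By strict separation, these sets cover $Y$.

Choose a finite open cover $O_1,\dots,O_r$ of $Y$ such that $O_i\subseteq O(\nu_i)$ for some $\nu_i$ and no point lies in more than $k+1$ of the sets. Move each $\nu_i$ by less than 1 so that any $k+1$ or fewer of them are linearly independent. This is possible because $\dim U_t=k+1$. We still have $\nu_i^\top u>0$ for $z\in O_i$ and $u\in G_z$.

Let $(\pi_i)$ be a continuous partition of unity with $\pi_i=0$ outside $O_i$, and set $\nu(z)=\sum_i\pi_i(z)\nu_i$. At most $k+1$ coefficients are nonzero, so $\nu(z)\ne0$. Moreover, $\nu(z)^\top u>0$ for all $u\in G_z$. Hence $c_t(z)=-\nu(z)/|\nu(z)|$ lies outside $G_z$, which is (6).

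*Step 2: a fixed point.* Write $c=(c_1,\dots,c_N)$. By Brouwer's theorem, the continuous map $x\mapsto X(c(f(x)))$ from $K$ to $K$ has a fixed point $x$. For $z=f(x)$ we obtain $f(X(c(z)))=z$. This contradicts (6) for $t=N$. ∎

Let $\tau=\max_e\operatorname{Tr}\Sigma_e$, and define a set of symmetric matrices by

$$
\mathcal D=\{S:\ S\preceq\Sigma(w)\text{ and }\operatorname{Tr}S\ge m^*+b(w)\text{ for some }w\in\mathcal W\}.
$$

This set is compact and convex, because it is the image under $(w,H)\mapsto\Sigma(w)-H$ of the compact convex set

$$
\{(w,H):w\in\mathcal W,\ H\succeq0,\ \operatorname{Tr}H\le\operatorname{Tr}\Sigma(w)-m^*-b(w)\}.
$$

**Lemma 10 (Steering the quadratic variation).** There is a constant $C$ such that the following holds for every $n\ge1$. There are $(k+1)$-dimensional subspaces $U_1,\dots,U_N$ of $\mathbb R^p$ and continuous scalar functions $\ell_t(u_1,\dots,u_{t-1})$ such that, for all $u_t\in\mathbb S(U_t)$, the steps $\Delta_t=\ell_t(u_1,\dots,u_{t-1})\,u_t$ satisfy

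$$
|\Delta_t|^2\le\frac\tau n,\qquad\sum_t|\Delta_t|^2\le\tau,\qquad\operatorname{dist}\Big(\sum_t\Delta_t\Delta_t^\top,\mathcal D\Big)\le\frac C{\sqrt n}.
$$

*Proof.* *Step 1: Blackwell's condition.* We show that for every symmetric $B$ there are a $(k+1)$-dimensional subspace $U$, an $s\in[0,\tau]$ and an $S\in\mathcal D$ with

$$
s\,u^\top Bu\le\langle B,S\rangle\qquad\text{for all }u\in\mathbb S(U). \tag{7}
$$

Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $B$ with eigenvalues $\lambda_1\le\dots\le\lambda_p$. Put $U=\operatorname{span}(v_1,\dots,v_{k+1})$ and $\Pi=\sum_{i\le k}v_iv_i^\top$. By (4), some $e$ satisfies

$$
s:=\langle I-\Pi,\Sigma_e\rangle\ge m^*+b_e.
$$

The matrix $S=\Sigma_e-\Pi\Sigma_e\Pi$ has trace $s$ and satisfies $S\preceq\Sigma_e$. Thus $S\in\mathcal D$. Since $B-\Pi B\Pi\succeq\lambda_{k+1}(I-\Pi)$, we obtain

$$
\langle B,S\rangle=\langle B-\Pi B\Pi,\Sigma_e\rangle\ge\lambda_{k+1}s\ge s\,u^\top Bu.
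$$

*Step 2: a continuous strategy.* Let $M=\tau+\max_{S\in\mathcal D}\|S\|_F$. By (7), the ball $\{\|B\|_F\le nM\}$ is covered by the open sets

$$
\Big\{B:\max_{u\in\mathbb S(U)}s\,u^\top Bu<\max_{S\in\mathcal D}\langle B,S\rangle+1\Big\},
$$

indexed by the pairs $(U,s)$. Choose a finite subcover $(U^{(j)},s_j)_{j\le J}$ and a subordinate continuous partition of unity $(\chi_j)$ on the ball.

We use $n$ rounds of $J$ steps each. Let $A_0=0$. Let $B_i$ be $A_{i-1}$ minus its nearest point in the convex set $(i-1)\mathcal D$. Given the directions $u_{ij}\in\mathbb S(U^{(j)})$ of round $i$, put

$$
\Delta_{ij}=\sqrt{\chi_j(B_i)s_j/n}\;u_{ij},\qquad H_i=n\sum_j\Delta_{ij}\Delta_{ij}^\top,\qquad A_i=A_{i-1}+H_i.
$$

We have $\|H_i\|_F\le\operatorname{Tr}H_i\le\tau$. Hence $\|B_i\|_F\le(i-1)M$, so $\chi_j(B_i)$ is defined. The step lengths are continuous functions of the directions from earlier rounds, and the first two claimed bounds hold.

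Let $S_i$ maximize $\langle B_i,\cdot\rangle$ over $\mathcal D$. The choice of the $\chi_j$ gives $\langle B_i,H_i-S_i\rangle\le1$. By convexity, $(i-1)\mathcal D+\mathcal D=i\mathcal D$. Therefore

$$
\|B_{i+1}\|_F^2\le\|B_i+H_i-S_i\|_F^2\le\|B_i\|_F^2+2+M^2.
$$

It follows that $\operatorname{dist}(A_n/n,\mathcal D)=\|B_{n+1}\|_F/n\le\sqrt{(2+M^2)/n}$. ∎

### A.2 Proof of Theorem 5

Fix $n$ and apply Lemma 9 to $X=\sum_t\Delta_t$, with the steps of Lemma 10. The $\Delta_t$ become martingale differences. Their sum $\mathbf y_n$ is centered, and $f(\mathbf y_n)$ is constant. Put $\eta_n=C/\sqrt n$. Since $\operatorname{Cov}(\mathbf y_n)=\mathbb E\sum_t\Delta_t\Delta_t^\top$ and $\mathcal D$ is convex,

$$
\operatorname{dist}(\operatorname{Cov}(\mathbf y_n),\mathcal D)\le\eta_n. \tag{8}
$$

*Step 1: comparison with a Gaussian.* Let $T$ and $\Gamma$ be as in Definition 2. Let $\varphi$ be convex and $C^3$, with bounded third derivatives. Define

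$$
d_t=T\Delta_t,\qquad a_t=\sum_{s\le t}d_s,\qquad\Lambda_t=\Gamma+\eta_nTT^\top-\sum_{s\le t}d_sd_s^\top.
$$

On every path, $\sum_t\Delta_t\Delta_t^\top\preceq\Sigma(w)+\eta_nI$ for some path-dependent $w$. Hence $\Lambda_t\succeq0$ for all $t$.

Let $\Phi(a,\Lambda)=\mathbb E_\xi\,\varphi(a+\Lambda^{1/2}\xi)$. Fix a path and a time $t$, and write $\psi=\Phi(\cdot,\Lambda_t)$. The third derivatives of $\psi$ obey the same bound as those of $\varphi$. Also, $\Phi(a,\Lambda_{t-1})=\mathbb E_\gamma\,\psi(a+\gamma d_t)$ with $\gamma\sim\mathcal N(0,1)$. Taylor expansion at $a=a_{t-1}$ gives

$$
\begin{aligned}
\Phi(a_t,\Lambda_t)&=\psi(a)+\nabla\psi(a)^\top d_t+\tfrac12d_t^\top\nabla^2\psi(a)d_t+O(|d_t|^3),\\
\Phi(a_{t-1},\Lambda_{t-1})&=\psi(a)+\tfrac12d_t^\top\nabla^2\psi(a)d_t+O(|d_t|^3),\\
\nabla_a\Phi(a_{t-1},\Lambda_{t-1})&=\nabla\psi(a)+O(|d_t|^2),
\end{aligned}
$$

with constants depending only on $\varphi$. Consequently,

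$$
\Phi(a_t,\Lambda_t)-\Phi(a_{t-1},\Lambda_{t-1})=\nabla_a\Phi(a_{t-1},\Lambda_{t-1})^\top d_t+O(|d_t|^3).
$$

The first term on the right is a martingale difference, and Lemma 10 gives $\sum_t|d_t|^3=O(n^{-1/2})$. By Jensen's inequality, $\varphi(a_N)\le\Phi(a_N,\Lambda_N)$. Summing over $t$ yields

$$
\limsup_n\mathbb E\,\varphi(T\mathbf y_n)\le\lim_n\Phi(0,\Gamma+\eta_nTT^\top)=\mathbb E\,\varphi(\Gamma^{1/2}\xi). \tag{9}
$$

*Step 2: passage to the limit.* Apply (9) with $T=I$, $\Gamma=\tau I$ and $\varphi(x)=(1+|x|^2)^{3/2}$. This shows that the third absolute moments of $\mathbf y_n$ are bounded. Along a subsequence, $\mathbf y_n$ therefore converges in law to some $\mathbf y$, together with its first and second moments. Thus $\mathbf y$ is centered, and $\operatorname{Cov}(\mathbf y)\in\mathcal D$ by (8). This gives the two inequalities in the theorem.

A convex Lipschitz function is the uniform limit of its Gaussian smoothings, which are convex and Lipschitz with bounded third derivatives. By (9) and uniform integrability, $\mathbf y$ satisfies (1) with $\kappa=1$ for every convex Lipschitz $\varphi$. Every finite convex function is an increasing limit of such functions. By monotone convergence, $\mathbf y$ is 1-dominated.

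Finally, two independent copies of $\mathbf y_n$ lie in the closed set $\{(x,x'):f(x)=f(x')\}$ almost surely. By the portmanteau theorem, so do two independent copies of $\mathbf y$. By Fubini's theorem, $f(\mathbf y)$ is almost surely constant. ∎

### A.3 Proof of Theorem 3

**Proof of i).** Apply Theorem 5 to the encoder $x\mapsto f(\sqrt2x)$. We obtain $\mathbf y$, $w$ and $z$ with $f(\sqrt2\,\mathbf y)=z$ almost surely. Let $S=\operatorname{Cov}(\mathbf y)$ and

$$
P=\tfrac12\operatorname{Law}(\sqrt2\,\mathbf y)+\tfrac12\,\mathcal N\big(0,2(\Sigma(w)-S)\big).
$$

This distribution is centered and has covariance $\Sigma(w)$. Both components are 2-dominated, the second because its covariance is at most $2\Sigma(w)$. Thus $P\in\mathcal G_2$. For every decoder $g$,

$$
\mathcal R(g\circ f;P)\ge\tfrac12\,\mathbb E|\sqrt2\,\mathbf y-g(z)|^2\ge\mathbb E|\mathbf y|^2\ge m^*+b(w). \tag{10}
$$

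**Proof of ii).** Statement i) gives the lower bound, and (5) gives the upper bound.

**Proof of iii).** Let $h=g\circ f$ satisfy $\mathcal L(h;\cdot)\le m^*$ on $\mathcal G_\kappa$.

*Step 1: the tail constraint is inactive.* We show that every finitely supported centered $P'$ with covariance $\Sigma(w')$ satisfies

$$
\mathcal R(h;P')\le m^*+b(w'). \tag{11}
$$

Let $P\in\mathcal G_2$ and $w$ be as in (10). We first check that $P_\delta=(1-\delta)P+\delta P'$ lies in $\mathcal G_\kappa$ for small $\delta>0$.

Take $T,\Gamma,\varphi$ as in Definition 2. After subtracting an affine function, we may assume $\varphi\ge0=\varphi(0)$. Write $J(c)=\mathbb E\,\varphi(\sqrt c\,\Gamma^{1/2}\xi)$. Convexity gives $J(\kappa)\ge\sqrt{\kappa/2}\,J(2)$.

For $x$ in the support of $P'$, the value $\varphi(Tx)$ is at most the average of $\varphi\circ T$ over the unit ball around $x$. The density of $\mathcal N(0,2\Sigma_1)$ is bounded below on these finitely many balls. Hence

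$$
\varphi(Tx)\le C'\,\mathbb E\,\varphi(\sqrt2\,T\Sigma_1^{1/2}\xi)\le C'J(2),
$$

where $C'$ depends only on $P'$ and $\Sigma_1$. It follows that $\mathbb E_{P_\delta}\varphi(T\mathbf x)\le(1+\delta C')J(2)\le J(\kappa)$ whenever $1+\delta C'\le\sqrt{\kappa/2}$.

For such $\delta\in(0,1)$ we have $\mathcal R(h;P_\delta)\le m^*+(1-\delta)b(w)+\delta b(w')$. Subtracting $1-\delta$ times (10) proves (11).

*Step 2: a pointwise bound.* By (11), the convex sets

$$
\begin{aligned}
\mathcal A&=\{(\mathbb E_{P'}\mathbf x,\ \mathbb E_{P'}\mathbf x\mathbf x^\top,\ \mathcal R(h;P')):P'\text{ finitely supported}\},\\
\mathcal B&=\{(0,\Sigma(w),t):w\in\mathcal W,\ t>m^*+b(w)\}
\end{aligned}
$$

are disjoint. By separation, there are $(a,A,\alpha)\neq0$, with $A$ symmetric, and $c\in\mathbb R$ such that the function $(\mu,M,t)\mapsto\alpha t-a^\top\mu-\langle A,M\rangle$ is at most $c$ on $\mathcal A$ and at least $c$ on $\mathcal B$. Then $\alpha\ge0$, and for all $x$ and $e$,

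$$
\alpha|x-h(x)|^2\le x^\top Ax+a^\top x+c,\qquad\langle A,\Sigma_e\rangle+c\le\alpha(m^*+b_e). \tag{12}
$$

The quadratic in (12) is nonnegative. Hence $A\succeq0$ and $c\ge0$, and $c=0$ implies $a=0$. If $\alpha=0$, then $\Sigma_e\succ0$ forces $A=0$ and $c=0$, and so $a=0$, which is impossible. We may thus take $\alpha=1$.

Let $\lambda$ be the $(k+1)$-th smallest eigenvalue of $A$. Let $U$ be spanned by orthonormal eigenvectors for its $k+1$ smallest eigenvalues. Lemma 9 with $N=1$ and $X(u)=ru$ gives a centered $\mathbf u\in\mathbb S(U)$ such that $h(r\mathbf u)$ is constant. By (12),

$$
r^2\le\mathbb E|r\mathbf u-h(r\mathbf u)|^2\le r^2\lambda+c.
$$

Letting $r\to\infty$ gives $\lambda\ge1$. Hence $A\succeq I-\Pi$, where $\Pi=VV^\top$ and the columns of $V$ are orthonormal eigenvectors for the $k$ smallest eigenvalues of $A$. The second part of (12) now reads

$$
\big(\langle I-\Pi,\Sigma_e\rangle-b_e\big)+\langle A-(I-\Pi),\Sigma_e\rangle+c\le m^*.
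$$

The last two terms on the left are nonnegative, so $V$ solves wcPCA. For some $e$, the first term equals $m^*$. Since $\Sigma_e\succ0$, this gives $A=I-\Pi$, $c=0$ and $a=0$. Therefore

$$
|x-h(x)|\le|x-\Pi x|\qquad\text{for all }x. \tag{13}
$$

*Step 3: rigidity.* Let $L$ be the range of $\Pi$. By (13), $h$ is the identity on $L$, so $f$ is injective on $L$. Inequality (13) also shows that $h(x)\in L$ implies $h(x)=\Pi x$.

Suppose that $h(x_0)\ne\Pi x_0$ for some $x_0$. Put $x_1=\Pi x_0$ and $d=x_0-x_1$, and consider the compact set

$$
K=\{x_1+Vy+(1-|y|)d:\ y\in\mathbb R^k,\ |y|\le1\}.
$$

We claim that $f(x_1)\notin f(K)$. If $x\in K$ and $f(x)=f(x_1)$, then $h(x)=x_1\in L$, so $\Pi x=x_1$. The only such point of $K$ is $x_0$, and $h(x_0)\neq x_1$. This proves the claim. By continuity, there is a $\delta\in(0,1)$ such that $f(x_1+Vy)\notin f(K)$ for all $|y|\le\delta$.

On the unit sphere $\{(y,s)\in\mathbb R^k\times\mathbb R:|y|^2+s^2=1\}$, define

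$$
X(y,s)=x_1+\begin{cases}\delta Vy,&s\le0,\\[2pt] (\delta+2s(1-\delta))\,Vy/|y|,&0\le s\le\frac12,\\[2pt] (2-2s)\,Vy/|y|+(2s-1)d,&\frac12\le s<1,\end{cases}
$$

and $X(0,1)=x_0$. This map is continuous. It takes values in $K$ for $s\ge\frac12$ and in $L$ for $s\le\frac12$.

Suppose that $s\le0$ and $f(X(y',s'))=f(X(y,s))$. The choice of $\delta$ gives $s'<\frac12$. Injectivity of $f$ on $L$ then gives $X(y',s')=X(y,s)$. This point is within distance $\delta$ of $x_1$, so $s'\le0$, and hence $(y',s')=(y,s)$.

Every nonempty fiber of $f\circ X$ is thus a single point or a subset of $\{s>0\}$. Neither kind supports a centered distribution. This contradicts Lemma 9 with $N=1$. Hence $h=\Pi$.

**Proof of iv).** Since $E=1$, it suffices to achieve $\sup\mathcal R(h;P)<\rho_{25}(I_{26})=1$. Write $\mathbf x=(\mathbf y,\mathbf t)\in\mathbb R^{25}\times\mathbb R$, and first let $P\in\mathcal S_1$.

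Expand (2) at $\lambda v$ around $\lambda=0$. The two sides agree up to second order, so

$$
\mathbb E(v^\top\mathbf x)^3=0,\qquad\mathbb E(v^\top\mathbf x)^4\le3|v|^4\qquad\text{for all }v.
$$

In particular, all third moments vanish and $\operatorname{Var}(\mathbf t^2)\le2$. Averaging the fourth-moment bound over a standard Gaussian $v\in\mathbb R^{25}\times\{0\}$ gives $\mathbb E|\mathbf y|^4\le25\cdot27$. Thus $\operatorname{Var}(|\mathbf y|^2)\le50$. By the Cauchy–Schwarz inequality, $\mathbb E[\mathbf t^2|\mathbf y|^2]\ge25-\sqrt{2\cdot50}=15$.

Let $f(y,t)=(1+2\varepsilon t)y$, $g(z)=(z,\varepsilon(|z|^2-25))$ and $h=g\circ f$. Then

$$
|x-h(x)|^2=t^2-2\varepsilon t(|y|^2-25)+\varepsilon^2\big((|y|^2-25)^2-4t^2|y|^2\big)+\varepsilon^3r(\varepsilon,x)
$$

for a polynomial $r$. By (2), moments of each order are uniformly bounded on $\mathcal S_2$. Therefore

$$
\sup_{P\in\mathcal S_1}\mathcal R(h;P)\le1-10\varepsilon^2+O(\varepsilon^3).
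$$

Fix $\varepsilon>0$ so that this supremum is below 1.

If no $\kappa_0>1$ worked, there would be $P_j\in\mathcal S_{1+1/j}$ with $\liminf_j\mathcal R(h;P_j)\ge1$. By (2), a subsequence converges in law, with all moments, to a member of $\mathcal S_1$. That limit has $\mathcal R\ge1$, a contradiction. ∎

### A.4 Proofs of Theorem 4 and Proposition 7

For Theorem 4, apply Theorem 3 to the sources $\Sigma_e/\operatorname{Tr}\Sigma_e$, with all $b_e=0$ or all $b_e=1$. Every covariance in their hull has trace one, so the normalized and unnormalized losses agree on $\mathcal G_\kappa$. This gives i), iii) and the lower bound in ii). The normalized loss of a projection is an affine function of $\Sigma_P/\operatorname{Tr}\Sigma_P$, which gives the upper bound on $\mathcal P_{\rm norm}$.

For Proposition 7, the loss of $V$ at a covariance $\Sigma$ is $\langle I-VV^\top,\Sigma\rangle$ or $\langle-VV^\top,\Sigma\rangle$. Replacing $\Sigma_e$ by $\hat\Sigma_e$ changes it by at most $\|\hat\Sigma_e-\Sigma_e\|_*$, uniformly in $V$. By (5) and the empirical optimality of $\hat V$, the left-hand side is at most $m^*+2\max_e\|\hat\Sigma_e-\Sigma_e\|_*$. Theorem 3 i) gives $m^*\le\sup_{P\in\mathcal G_2}\mathcal L(\hat h;P)$. ∎

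### A.5 Proof of Theorem 8

Write $x=(y,t)\in\mathbb R^2\times\mathbb R$. Let $d_e$ be as in Example 1, and let $d_e^\perp$ be a unit vector orthogonal to it. Set

$$
\Sigma_e=a_ea_e^\top+\tfrac1{36}c_ec_e^\top,\qquad a_e=(d_e,\tfrac12),\quad c_e=(d_e^\perp,0).
$$

*Step 1: projections.* Each $\Sigma_e$ has rank two, so $\rho_2(\Sigma_e)=0$. The average of the three matrices is $\operatorname{diag}(\frac{37}{72},\frac{37}{72},\frac14)$. A plane with unit normal $\nu$ thus has worst-case regret $\max_e\nu^\top\Sigma_e\nu\ge\frac14$.

*Step 2: a curved decoder.* Define $\psi(r\cos\theta,r\sin\theta)=r\cos3\theta$ and $h(y,t)=(y,\varepsilon\psi(y))$. The function $\psi$ is 3-Lipschitz, and $\psi(sd_e)=s$ for all $s\in\mathbb R$. Hence

$$
|\psi(y)-d_e^\top y|\le3\,|(d_e^\perp)^\top y|.
$$

Every $P\in\mathcal P$ has $\mathbb E\mathbf t^2=\frac14$ and $\mathbb E\psi(\mathbf y)^2\le\mathbb E|\mathbf y|^2\le2$. Consequently,

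$$
\mathcal R(h;P)\le\tfrac14-2\varepsilon\,\mathbb E[\mathbf t\psi(\mathbf y)]+2\varepsilon^2,\qquad|\mathbb E[\mathbf t\psi(\mathbf y)]|\le1.
$$

By the Cauchy–Schwarz inequality, for every $e$,

$$
\mathbb E[\mathbf t\psi(\mathbf y)]\ge\gamma_e(\Sigma_P):=\mathbb E[\mathbf t\,d_e^\top\mathbf y]-\tfrac32\big(\mathbb E((d_e^\perp)^\top\mathbf y)^2\big)^{1/2}.
$$

The function $\gamma_e$ is continuous, and $\gamma_e(\Sigma_e)=\frac12-\frac32\cdot\frac16=\frac14$.

*Step 3: the whole hull.* Let $O$ be the relatively open set of matrices in the hull with $\max_e\gamma_e>\frac18$. It contains the three sources. If $\Sigma_P\in O$, then

$$
\mathcal L_{\rm reg}(h;P)\le\tfrac14-\tfrac\varepsilon4+2\varepsilon^2.
$$

The kernels of the $\Sigma_e$ are the distinct lines spanned by $(-d_e/2,1)$. Every matrix in the hull other than the sources is therefore positive definite. On the compact complement of $O$ we thus have $\rho_2\ge\delta$ for some $\delta>0$, and there

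$$
\mathcal L_{\rm reg}(h;P)\le\tfrac14+2\varepsilon+2\varepsilon^2-\delta.
$$

For small $\varepsilon>0$, both bounds are below $\frac14$.

Finally, the sources have equal traces, so $\mathcal P_{\rm norm}$ consists of the positive rescalings of the members of $\mathcal P$. Since $h$ is positively homogeneous, its normalized regret is invariant under rescaling. The normalized statement follows. ∎
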